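# Matrix Completion Is the Dimension-Free Worst Case of Singular Value Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lei and Zhou proved error bounds for the singular value thresholding algorithm that hold for arbitrary linear measurements. We show that their dimension-free bounds gain nothing from specializing to matrix completion, because completion problems can imitate all other problems. Every finite run with a measurement operator of norm at most one is reproduced to any accuracy, with the same step sizes, by a larger completion problem. For rational operators, every bounded run is reproduced exactly once the step sizes are multiplied by a constant. This exact statement fails for some irrational operators. It follows that, for every step size sequence, the dimension-free worst-case errors for completion equal those for all operators of norm at most one. We also obtain completion problems on which the relative Frobenius error becomes arbitrarily small and later arbitrarily large. The constructions use deterministic sampling patterns, and they increase both size and rank.

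**Keywords:** matrix completion, singular value thresholding, lower bounds, port-based teleportation

**AMS Subject Classifications:** 15A83, 65K05, 90C25

## 1 Introduction

The singular value thresholding (SVT) algorithm of Cai, Candès and Shen [3] computes low-rank solutions of linear systems. Given a linear map $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$, data $b$, a threshold $\tau>0$ and step sizes $\delta_k>0$, it starts at $X^1=Y^1=0$ and iterates

$$Y^{k+1}=Y^k+\delta_k\mathcal A^*(b-\mathcal A(X^k)),\qquad X^{k+1}=\mathcal D_\tau(Y^{k+1}).\tag{1}$$

Here $\mathcal D_\tau$ replaces each singular value $\sigma$ by $\max(\sigma-\tau,0)$. Projecting $b$ onto the range of $\mathcal A$ leaves (1) unchanged, so we assume that $b$ lies in this range. The target is the solution $X^\star$ of

$$\min_X\ \Big[\Psi(X):=\tau\|X\|_*+\tfrac12\|X\|_F^2\Big]\quad\text{subject to}\quad\mathcal A(X)=b.\tag{2}$$

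Matrix completion is the case $\mathcal A=\mathcal P_\Omega$, where $\mathcal P_\Omega$ keeps the entries in a set $\Omega$, called the mask, and sets the others to zero.

Convergence of SVT was proved in [3] and was recently studied for inexact decompositions in [2]. Linear rates are known for the vector analogue [10] and, under a constraint qualification, for matrices [13]. Lei and Zhou [11] needed no such qualification. Under upper bounds on the step sizes, they showed that the squared Frobenius error, the Bregman distance and the excess least squares error are all $O(1/\sum_{k\le T}\delta_k)$, and that the last of these is monotone. Their arguments make no use of entry sampling. Yet $\mathcal P_\Omega$ is very special: it is a projection, its measurements have rank one, and there are only finitely many masks of each size. One might therefore expect better bounds for completion.

We show that this structure gives no advantage when the size is unrestricted. After each singular value is repeated $q$ times and the singular vectors are suitably rotated, sampling entries can imitate any linear measurements, iteration by iteration. We give two constructions. The first is approximate and keeps the step sizes. The second is exact for rational operators and rescales the step sizes. Examples built with freely chosen measurements thus become examples for completion.

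It is classical that Fourier sampling of a vector can be written as completion of a circulant matrix. Hardness reductions to completion [7, 12] encode other problems, but they control the rank and do not preserve singular values. We know of no earlier reduction for general measurements that preserves the run of SVT. The closest work to our first construction comes from quantum information. Its key lemma is a real matrix form of the protocol of Beigi and König [1] for instantaneous nonlocal measurements [14], which uses the port-based teleportation of Ishizaka and Hiroshima [9]. Our second construction uses signed coordinate frames and Hoeffding's decomposition [6, 8].

Both constructions produce matrices of at least exponential size. We make no claim about random masks, bounded rank, or bounds that depend on the dimension.

## 2 Main Results

Problem (2) has a multiplier $\lambda^\star$ with $X^\star=\mathcal D_\tau(\mathcal A^*\lambda^\star)$, by [11, Lemma 8]. Conversely, any $\lambda^\star$ defines in this way the solution of (2) for the data $b=\mathcal A(X^\star)$. We therefore call a triple $(\mathcal A,\tau,\lambda^\star)$ an **instance**, and put $Y^\star=\mathcal A^*\lambda^\star$. The iterates (1) satisfy $Y^k=\mathcal A^*\lambda^k$, where

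$$\lambda^1=0,\qquad\lambda^{k+1}=\lambda^k+\delta_k\mathcal A(X^\star-X^k).\tag{3}$$

The three errors studied in [11] are

$$\Delta_k=\|X^k-X^\star\|_F^2,\qquad B_k=\Psi(X^\star)-\Psi(X^k)-\langle X^\star-X^k,Y^k\rangle,\qquad F_k=\tfrac12\|\mathcal A(X^k-X^\star)\|_2^2.$$

Write $S_T=\sum_{k=1}^T\delta_k$. When $\delta_k\le\|\mathcal A\|^{-2}$, Proposition 9 and Theorem 2 of [11] give

$$\Delta_{T+1}\le2B_{T+1}\le\frac{\|\lambda^\star\|^2}{S_T},\qquad F_{T+1}\le\frac{\Psi(X^\star)}{S_T},\qquad F_{k+1}\le F_k.\tag{4}$$

Quantities belonging to a completion instance will carry a hat. Its multipliers are matrices supported on $\Omega$, with the Frobenius norm.

An **amplification** of multiplicity $q$ is a map

$$\Phi(X)=U(X\otimes I_q)V^\top,$$

where $U$ and $V$ have orthonormal columns. It repeats each nonzero singular value $q$ times, so it multiplies Frobenius norms by $\sqrt q$.

Our first result applies to real operators and arbitrarily long steps.

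**Theorem 1.** *Let $(\mathcal A,\tau,\lambda^\star)$ be an instance with $\|\mathcal A\|\le1$. Fix positive step sizes, $T\in\mathbb N$ and $\varepsilon>0$. There exist an amplification $\Phi$, of some multiplicity $q$, and a completion instance $(\mathcal P_\Omega,\tau,\hat\lambda^\star)$ such that, with the same step sizes, the following hold for all $k\le T+1$.*

*(a) $\|\hat X^\star-\Phi(X^\star)\|_F\le\varepsilon\sqrt q$ and $\|\hat X^k-\Phi(X^k)\|_F\le\varepsilon\sqrt q$.*

*(b) The numbers $\|\hat\lambda^\star\|^2/q$, $\hat\Delta_k/q$, $\hat B_k/q$, $\hat F_k/q$ are within $\varepsilon$ of $\|\lambda^\star\|^2$, $\Delta_k$, $B_k$, $F_k$, respectively.*

An approximation does not preserve ranks or asymptotic rates. Our second result preserves both, with ranks multiplied by $q$. Call a mask in a square array **regular** if all rows and columns contain equally many of its entries. A subspace has **coherence one**, the smallest possible value [4], if its orthogonal projection has constant diagonal.

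**Theorem 2.** *Let $\mathcal A(X)=(\langle A_a,X\rangle)_{a=1}^m$ with nonzero rational matrices $A_a$, and let $\tau,R>0$. There exist an amplification $\Phi$, of some multiplicity $q$, a regular mask $\Omega$ and $c\in(0,\|\mathcal A\|^{-2}]$ with the following properties. Take any $\lambda^\star$ with $\|\lambda^\star\|\le R$ and any step sizes $\delta_k$. Run SVT on the completion data $\mathcal P_\Omega\Phi(X^\star)$ with threshold $\tau$ and step sizes $\delta_k/c$.*

*(a) The solution is $\hat X^\star=\Phi(X^\star)$, and it has a multiplier with $\|\hat\lambda^\star\|^2=q\|\lambda^\star\|^2/c$. If $X^\star\ne0$, the row and column spaces of $\hat X^\star$ have coherence one.*

*(b) Whenever $\max_{j\le k}\|\lambda^j\|\le R$,*

$$\hat X^k=\Phi(X^k),\qquad\hat\Delta_k=q\Delta_k,\qquad\hat B_k=qB_k,\qquad\hat F_k=cqF_k.$$

*(c) If $\|\lambda^\star\|\le R/2$ and $\sup_k\delta_k\le2/\|\mathcal A\|^2$, then the identities in (b) hold for every $k$.*

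Since $c\le\|\mathcal A\|^{-2}$, part (c) covers all completion step sizes in $(0,2]$. Proposition 9 shows that rationality cannot simply be dropped.

The next statement describes how far (4) can be improved for matrix completion.

**Corollary 3.** *For positive $\delta_1,\dots,\delta_T$, define*

$$W_\Delta=\sup\frac{\Delta_{T+1}}{\|\lambda^\star\|^2},\qquad W_B=\sup\frac{B_{T+1}}{\|\lambda^\star\|^2},\qquad W_F=\sup\frac{F_{T+1}}{\Psi(X^\star)},$$

*where the suprema run over completion instances of all sizes and thresholds with $X^\star\ne0$.*

*(a) None of these suprema changes if all operators with $\|\mathcal A\|\le1$ are admitted.*

*(b) If $S_T\ge1$, then*

$$W_\Delta\ge\max\Big\{\frac1{4S_T},\frac1{(2T+1)^2}\Big\},\qquad W_B\ge\frac1{4S_T+2},\qquad W_F\ge\frac1{2S_T+1}.$$

*(c) For every $\Lambda>1$ there exist a completion instance and $k_1<k_2$ such that SVT with $\delta_k\equiv1$ satisfies*

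$$\|\hat X^{k_1}-\hat X^\star\|_F<\Lambda^{-1}\|\hat X^\star\|_F,\qquad\|\hat X^{k_2}-\hat X^\star\|_F>\Lambda\|\hat X^\star\|_F.$$

Thus, for $S_T\ge1$, the rates in (4) can be improved by a factor of at most four. Any improvement valid for completion is valid in general. The monotonicity in (4) has no counterpart for the Frobenius error, even up to a constant factor.

Theorems 1 and 2 are proved in Sections 3 and 4, and Corollary 3 in Section 5.

## 3 Approximate Simulation

We begin with some standard facts. The spectral norm is denoted by $\|\cdot\|_{\rm op}$.

**Lemma 4.** *The following statements hold.*

*(a) $\mathcal D_\tau$ is nonexpansive in the Frobenius norm. If $\delta_k\le2/\|\mathcal A\|^2$, then $\|\lambda^{k+1}-\lambda^\star\|\le\|\lambda^k-\lambda^\star\|$.*

*(b) $B_k=\langle X^\star,Y^\star-Y^k\rangle+\frac12\|X^k\|_F^2-\frac12\|X^\star\|_F^2$, and $B_1=\Psi(X^\star)$.*

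*(c) An amplification satisfies $\langle\Phi(X),\Phi(Y)\rangle=q\langle X,Y\rangle$. If $U^\top J=0$, $JV=0$ and $\|J\|_{\rm op}\le\tau$, then $\mathcal D_\tau(\Phi(Y)+J)=\Phi(\mathcal D_\tau(Y))$.*

*Proof.* The map $\mathcal D_\tau$ is the proximal map of $\tau\|\cdot\|_*$ [3], so it is firmly nonexpansive. Hence $\langle X^k-X^\star,Y^k-Y^\star\rangle\ge\Delta_k$, and (3) gives

$$\|\lambda^{k+1}-\lambda^\star\|^2\le\|\lambda^k-\lambda^\star\|^2-\delta_k(2-\delta_k\|\mathcal A\|^2)\Delta_k.$$

This proves (a). Part (b) follows because $X=\mathcal D_\tau(Y)$ implies $\Psi(X)=\langle X,Y\rangle-\frac12\|X\|_F^2$. In (c), the first identity is immediate. For the second, singular value decompositions of $\Phi(Y)$ and $J$ together form one of their sum. □

The next lemma turns an arbitrary projection into entry sampling. The construction follows [1], and we prove the required estimate directly.

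**Lemma 5.** *Let $n$ be a power of two, $\mathcal P$ an orthogonal projection on $\mathbb R^{n\times n}$, and $\eta>0$. There exist an amplification $\Phi$, of some multiplicity $q$, and a mask $\Omega$ such that*

$$\|\mathcal P_\Omega\Phi(X)-\Phi(\mathcal PX)\|_F\le\eta\sqrt q\,\|X\|_F\qquad\text{for all }X.\tag{5}$$

*Proof.* Put $d=n^2$. Choose an orthonormal basis of $\mathbb R^{n\times n}$ whose first $\rho$ elements span the range of $\mathcal P$. Let $x\in\mathbb R^d$ be the coordinate vector of $X$.

We first place a rotated copy of $x$ in every row. Let $Q_1,\dots,Q_d$ be the $n\times n$ Kronecker products of the matrices

$$\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Each $Q_g$ is an orthogonal matrix, and $\langle Q_g,Q_{g'}\rangle=0$ for $g\ne g'$. So the matrix $U_1$ with rows $\operatorname{vec}(Q_g)^\top/\sqrt n$ is orthogonal, where $\operatorname{vec}$ lists entries row by row. Row $g$ of $U_1(X\otimes I_n)$ is $z_g^\top$, where

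$$z_g=\operatorname{vec}(X^\top Q_g)/\sqrt n.$$

Since $X\mapsto X^\top Q_g$ is an isometry, there is an orthogonal matrix $O_g$, independent of $X$, with $O_gz_g=x/\sqrt n$.

We next arrange for $O_g$ to act from the left. Fix an integer $p\ge d^2$. For a matrix or vector $C$ with $d$ rows, write

$$C^{(t)}=I_d^{\otimes(t-1)}\otimes C\otimes I_d^{\otimes(p-t)},\qquad1\le t\le p.$$

Let $K$ be the block matrix whose $(a,t)$ block is $\sqrt{d/p}\,e_a^{(t)}$, for $a\le d$ and $t\le p$. It has $d^{p+1}$ rows and $pd^{p-1}\ge d^{p+1}$ columns. For $z\in\mathbb R^d$,

$$(z^\top\otimes I_{d^p})K=\sqrt{d/p}\,\big[z^{(1)},\dots,z^{(p)}\big].\tag{6}$$

Consequently, block $a$ of $(z^\top\otimes I)(KK^\top-I)$ equals

$$\frac1p\sum_{t=1}^p\big(d\,ze_a^\top-\langle z,e_a\rangle I_d\big)^{(t)}.$$

The matrix in parentheses has trace zero, so the $p$ summands are mutually orthogonal. Its squared Frobenius norm is $d^2\|z\|^2-d\langle z,e_a\rangle^2$. Summing over $t$ and $a$ gives

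$$\|(z^\top\otimes I)(KK^\top-I)\|_F^2\le d^{p+2}\|z\|^2/p.$$

Take a polar decomposition $K=HV^\top$, with $H=(KK^\top)^{1/2}$ and $V^\top V=I$. Since $K-V^\top=(KK^\top-I)(H+I)^{-1}V^\top$, we obtain

$$\|(z^\top\otimes I)(K-V^\top)\|_F^2\le d^{p+2}\|z\|^2/p.\tag{7}$$

Now set $q=nd^p$ and $U=\big(\bigoplus_gO_g^{\otimes p}\big)(U_1\otimes I_{d^p})$, which is orthogonal. Define

$$\Phi(X)=U(X\otimes I_q)V^\top,\qquad\Phi_0(X)=U(X\otimes I_q)K.$$

Apply (7) to each $z_g$. As $\sum_g\|z_g\|^2=n\|X\|_F^2$, this yields

$$\|\Phi(X)-\Phi_0(X)\|_F\le d\sqrt{q/p}\,\|X\|_F.\tag{8}$$

By (6), block $(g,t)$ of $\Phi_0(X)$ is

$$\sqrt{d/(pn)}\;O_g^{\otimes(t-1)}\otimes x\otimes O_g^{\otimes(p-t)}.$$

Every entry in row $(a_1,\dots,a_p)$ of this block is a fixed multiple of the single coordinate $x_{a_t}$. Let $\Omega$ consist of the entries with $a_t\le\rho$. Then $\mathcal P_\Omega\Phi_0(X)=\Phi_0(\mathcal PX)$. Using (8) for $X$ and for $\mathcal PX$ proves (5) once $2d/\sqrt p\le\eta$. □

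*Proof of Theorem 1.* We first reduce to the case $\mathcal A\mathcal A^*=I$, by adding singular values that stay below the threshold. Put $C=(I-\mathcal A\mathcal A^*)^{1/2}$. Choose $\ell\in\mathbb N$ such that $\tau\sqrt\ell$ exceeds the norms of $\lambda^\star,\lambda^1,\dots,\lambda^{T+1}$. Define

$$\mathcal B^*\lambda=\mathcal A^*\lambda\ \oplus\ \ell^{-1/2}\operatorname{diag}(C\lambda)\otimes I_\ell\ \oplus\ 0,$$

where the zero padding makes the matrix square of order a power of two. Then $\mathcal B^*$ is an isometry and $\mathcal B(X\oplus0)=\mathcal A(X)$. Moreover,

$$\mathcal D_\tau(\mathcal B^*\lambda)=\mathcal D_\tau(\mathcal A^*\lambda)\oplus0\qquad\text{if }\|\lambda\|\le\tau\sqrt\ell.$$

By induction in (3), the instance $(\mathcal B,\tau,\lambda^\star)$ has iterates $X^k\oplus0$ and the same $\lambda^k,\Delta_k,B_k,F_k$ for $k\le T+1$. An amplification composed with $X\mapsto X\oplus0$ is again an amplification. So we may replace $\mathcal A$ by $\mathcal B$.

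Now $\mathcal P=\mathcal A^*\mathcal A$ is an orthogonal projection, $\mathcal PY^\star=Y^\star$ and $\|Y^\star\|_F=\|\lambda^\star\|$. Also $F_k=\frac12\|\mathcal P(X^k-X^\star)\|_F^2$. Apply Lemma 5 and define the completion instance by

$$\hat\lambda^\star=\hat Y^\star=\mathcal P_\Omega\Phi(Y^\star).$$

By (5) and Lemma 4,

$$\|\hat X^\star-\Phi(X^\star)\|_F\le\|\hat Y^\star-\Phi(Y^\star)\|_F\le\eta\sqrt q\,\|\lambda^\star\|.$$

Let $r_k=\|\hat Y^k-\Phi(Y^k)\|_F/\sqrt q$, which also bounds $\|\hat X^k-\Phi(X^k)\|_F/\sqrt q$. The two recursions are

$$\hat Y^{k+1}=\hat Y^k+\delta_k\mathcal P_\Omega(\hat X^\star-\hat X^k),\qquad Y^{k+1}=Y^k+\delta_k\mathcal P(X^\star-X^k).$$

Comparing them with (5) gives $r_1=0$ and

$$r_{k+1}\le(1+\delta_k)r_k+\delta_k\eta\big(\|\lambda^\star\|+\|X^\star-X^k\|_F\big).$$

Hence $r_k=O(\eta)$ for $k\le T+1$, with constants independent of $q$. By (5) again, $\mathcal P_\Omega(\hat X^k-\hat X^\star)$ is within $O(\eta)\sqrt q$ of $\Phi(\mathcal P(X^k-X^\star))$.

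By Lemma 4(b), each quantity in part (b) of the theorem is a fixed linear combination of inner products of the matrices just compared. Both parts follow by taking $\eta$ small. □

## 4 Exact Simulation

For exactness, we make the simulation error orthogonal to the relevant row and column spaces and small in spectral norm. Thresholding then removes it entirely. We write $\operatorname{supp}K$ for the set of positions of the nonzero entries of $K$.

**Lemma 6.** *Let $A_1,\dots,A_m$ be nonzero integer $n\times n$ matrices and let $\eta>0$. There exist an amplification $\Phi(X)=U(X\otimes I_q)U^\top$, matrices $K_a$ and rational numbers $c_a>0$ such that the following hold.*

*(a) $K_a=\Phi(A_a)+J_a$, where $U^\top J_a=0$, $J_aU=0$ and $\|J_a\|_{\rm op}\le\eta$.*

*(b) $\mathcal P_{\operatorname{supp}K_a}\Phi(X)=c_a\langle A_a,X\rangle K_a$ for all $X$.*

*(c) Each $\operatorname{supp}K_a$ is regular, and each $\Phi(X)$ has constant diagonal.*

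*Proof.* Let $L=\max_a\sum_{i,j}|(A_a)_{ij}|$. Take integers $s>L$ and $q\ge2ns$, to be fixed at the end. Put

$$\Sigma=\{\pm e_1,\dots,\pm e_q\}\subset\mathbb R^q,\qquad\mathcal I=\{1,\dots,n\}\times\{1,\dots,s\}.$$

A *frame* is a tuple $u=(u_{i\alpha})\in\Sigma^{\mathcal I}$ of mutually orthogonal vectors. The $N$ frames will index the rows and columns.

*Step 1: the amplification.* Write $\bar u_i=\sum_\alpha u_{i\alpha}$, and let row $u$ of $U$ be

$$\sqrt{q/(sN)}\,(\bar u_1^\top,\dots,\bar u_n^\top).$$

In a uniformly random frame, each vector is uniform on $\Sigma$ and the signs are independent. So $\mathbb E[\bar u_i\bar u_j^\top]$ equals $(s/q)I_q$ if $i=j$ and zero otherwise. Thus $U^\top U=I$, and

$$\Phi(X)_{uv}=\frac q{sN}\sum_{i,j}X_{ij}\langle\bar u_i,\bar v_j\rangle.\tag{9}$$

In particular, every diagonal entry equals $(q/N)\operatorname{tr}X$.

*Step 2: the mask.* Fix $A=A_a$. A *pattern* is a matrix in $\{0,\pm1\}^{\mathcal I\times\mathcal I}$ with at most one nonzero entry in each row and column. Two frames determine the pattern $\Gamma(u,v)=(\langle u_{i\alpha},v_{j\beta}\rangle)$. Let $\mathcal G(A)$ be the set of patterns whose $(i,j)$ block has exactly $|A_{ij}|$ nonzero entries, all with the sign of $A_{ij}$, for every $i,j$. This set is nonempty because $s>L$.

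Given a frame $u$ and $\Gamma\in\mathcal G(A)$, the condition $\Gamma(u,v)=\Gamma$ determines those vectors of $v$ that $\Gamma$ matches to vectors of $u$. The others must be orthogonal to each other and to all vectors of $u$. The number of choices is positive and independent of $u$ and $\Gamma$. The same holds with $u$ and $v$ exchanged.

Hence the indicator matrix of $\{(u,v):\Gamma(u,v)\in\mathcal G(A)\}$ has all row and column sums equal to one number $d_A=d_{-A}$. Divide it by $d_A$ to get a doubly stochastic matrix $M_A$, and define

$$K_a=\tfrac s2(M_A-M_{-A}).$$

The sets $\mathcal G(A)$ and $\mathcal G(-A)$ are disjoint, which completes (c). If $\Gamma(u,v)\in\mathcal G(\pm A)$, then $\langle\bar u_i,\bar v_j\rangle=\pm A_{ij}$ and $(K_a)_{uv}=\pm s/(2d_A)$. So (9) proves (b) with $c_a=2qd_A/(s^2N)$.

*Step 3: orthogonality of the error.* Draw $v$ from row $u$ of $M_A$. Its pattern is uniform on $\mathcal G(A)$, so $\mathbb E\,\Gamma_{i\alpha,j\beta}=A_{ij}/s^2$ by symmetry. Its unmatched vectors have mean zero. Therefore

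$$\mathbb E[v_{j\beta}\mid u]=s^{-2}\sum_iA_{ij}\bar u_i.\tag{10}$$

Summing over $\beta$ gives $M_AU=U(A\otimes I_q)/s$. Since $M_A^\top=M_{A^\top}$, we also have $U^\top M_A=(A\otimes I_q)U^\top/s$. It follows that $J_a=K_a-\Phi(A)$ satisfies $J_aU=0$ and $U^\top J_a=0$.

*Step 4: the norm of the error.* Let $f,g$ be functions on frames that have mean square one and are orthogonal to the columns of $U$. By Step 3, it suffices to bound $N^{-1}|f^\top K_ag|$. Extend $f,g$ by zero to $\Sigma^{\mathcal I}$. Under the uniform product measure,

$$\mathbb Ef^2\le1,\qquad\mathbb Eg^2\le1,\qquad\mathbb E[f(u)\bar u_i]=0\quad\text{for all }i.\tag{11}$$

Consider the following experiment. Choose $\Gamma\in\mathcal G(A)$ and $u\in\Sigma^{\mathcal I}$ uniformly and independently. Set $v_{j\beta}=\Gamma_{i\alpha,j\beta}u_{i\alpha}$ whenever $\Gamma_{i\alpha,j\beta}\neq0$. Draw the remaining vectors of $v$ independently and uniformly from $\Sigma$. Then $v$ is uniform on $\Sigma^{\mathcal I}$ given $\Gamma$, and (10) still holds.

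Let $\mathcal C$ be the event that two of the independently drawn vectors agree up to sign. There are at most $2ns$ such vectors, so

$$\Pr(\mathcal C)\le\theta:=2n^2s^2/q.$$

The same bound holds conditionally on $u$ being any given frame. By symmetry of the experiment, it also holds conditionally on $v$ being any given frame. The Cauchy–Schwarz inequality then gives $|\mathbb E[f(u)g(v)\mathbf 1_{\mathcal C}]|\le\theta$.

Conditionally on the complement of $\mathcal C$, the pair $(u,v)$ is uniform on $\operatorname{supp}M_A$. Since $|N^{-1}f^\top M_Ag|\le1$, we get

$$\big|N^{-1}f^\top M_Ag-\mathbb E[f(u)g(v)]\big|\le2\theta.$$

Replacing $v$ by $-v$ gives the experiment for $-A$. With $g^\circ(v)=(g(v)-g(-v))/2$, it follows that

$$N^{-1}|f^\top K_ag|\le s\,\big|\mathbb E[f(u)g^\circ(v)]\big|+2s\theta.\tag{12}$$

We now use Hoeffding's decomposition [6, 8]. A function on a finite product probability space is an orthogonal sum $f=\sum_{Q\subseteq\mathcal I}f_Q$. The term $f_Q$ depends only on the coordinates in $Q$ and has mean zero in each of them.

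Since $g^\circ$ is odd, its constant term vanishes and its one-coordinate terms are odd. An odd function on $\Sigma$ is the restriction of a linear function. By (10) and (11), these terms contribute nothing to $\mathbb E[f(u)g^\circ(v)]$.

For the remaining terms, let $I_\Gamma$ and $I'_\Gamma$ be the sets of nonzero rows and columns of $\Gamma$. Given $\Gamma$, the product $f_Q(u)g^\circ_{Q'}(v)$ has mean zero unless $\Gamma$ matches $Q$ bijectively with $Q'$. Their total contribution is therefore at most

$$\Big(\sum_{|Q|\ge2}\Pr(Q\subseteq I_\Gamma)\,\mathbb Ef_Q^2\Big)^{1/2}\Big(\sum_{|Q'|\ge2}\Pr(Q'\subseteq I'_\Gamma)\,\mathbb E(g^\circ_{Q'})^2\Big)^{1/2}$$

in absolute value. By symmetry, $I_\Gamma$ meets the classes $\{i\}\times\{1,\dots,s\}$ in independent uniform subsets of fixed sizes at most $L$. The same is true of $I'_\Gamma$. Each probability above is thus at most $(L/s)^2$. From (11) and (12),

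$$\|J_a\|_{\rm op}\le\frac{L^2}s+\frac{4n^2s^3}q.$$

Choosing first $s$ and then $q$ large proves (a). □

It remains to make the constants $c_a$ equal and the supports disjoint. For this we use a standard quasirandom partition, constructed in the appendix.

**Lemma 7.** *Let $k_1,\dots,k_m$ be positive integers with sum $\ell$, and let $\eta>0$. For some $h$, there are $h\times h$ zero-one matrices $G_1,\dots,G_m$ with disjoint supports such that all row and column sums of $G_a$ equal $hk_a/\ell$, and*

$$\|\bar G_a-ww^\top\|_{\rm op}\le\eta,\qquad\text{where }\bar G_a=\frac\ell{hk_a}G_a,\quad w=h^{-1/2}(1,\dots,1)^\top.$$

**Proposition 8.** *Lemma 6 holds for nonzero rational matrices, with the additional properties that the $K_a$ have disjoint supports and $c_1=\dots=c_m$.*

*Proof.* If the statement holds for the matrices $tA_a$ with $t\in\mathbb N$, then it holds for $A_a$ after replacing $K_a$ by $K_a/t$ and $c_a$ by $t^2c_a$. So we may assume integer entries and apply Lemma 6.

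Since the $c_a$ are rational, there are positive integers $k_a$ for which $k_ac_a$ is independent of $a$. Apply Lemma 7 and set

$$U'=U\otimes w,\qquad\Phi'(X)=\Phi(X)\otimes ww^\top,\qquad K_a'=K_a\otimes\bar G_a.$$

The supports are now disjoint, and property (c) persists. Property (b) holds with the common constant $k_ac_a/\ell$. Finally,

$$K'_a-\Phi'(A_a)=\Phi(A_a)\otimes(\bar G_a-ww^\top)+J_a\otimes\bar G_a.$$

The matrix $\bar G_a$ is doubly stochastic. Hence both terms are annihilated by $U'^\top$ on the left and by $U'$ on the right. Their sum has spectral norm at most $(\|A_a\|_{\rm op}+1)\eta$. Since $\eta$ was arbitrary, (a) follows. □

*Proof of Theorem 2.* Padding with zeros, we may assume $n_1=n_2$. Apply Proposition 8 with $\eta=\tau/(R\sqrt m)$. Let $c$ be the common constant and $\Omega$ the union of the supports, which is regular. With $\mathcal K(\lambda)=\sum_a\lambda_aK_a$, we have

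$$\mathcal P_\Omega\Phi(X)=c\,\mathcal K(\mathcal A(X)).\tag{13}$$

Taking the inner product with $K_a$ gives $q\langle A_a,X\rangle=c\langle A_a,X\rangle\|K_a\|_F^2$. Therefore

$$\|\mathcal K(\lambda)\|_F^2=q\|\lambda\|^2/c.\tag{14}$$

In particular, $cq\|\mathcal A(X)\|^2=\|\mathcal P_\Omega\Phi(X)\|_F^2\le q\|X\|_F^2$, so $c\le\|\mathcal A\|^{-2}$.

If $\|\lambda\|\le R$, then $\mathcal K(\lambda)-\Phi(\mathcal A^*\lambda)=\sum_a\lambda_aJ_a$ has spectral norm at most $\tau$. By Lemma 4(c),

$$\mathcal D_\tau(\mathcal K(\lambda))=\Phi(\mathcal D_\tau(\mathcal A^*\lambda)).\tag{15}$$

Thus $\hat\lambda^\star=\mathcal K(\lambda^\star)$ is a multiplier for the solution $\Phi(X^\star)$, and (14) gives its norm. If $\Pi$ projects onto the column or row space of $X^\star$, then $\Phi(\Pi)$ projects onto the corresponding space of $\Phi(X^\star)$. It has constant diagonal, which proves (a).

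We have $\hat Y^1=\mathcal K(\lambda^1)=0$. Suppose that $\hat Y^k=\mathcal K(\lambda^k)$ and $\|\lambda^k\|\le R$. Then (15) gives $\hat X^k=\Phi(X^k)$, and (13) gives

$$\hat Y^{k+1}=\mathcal K(\lambda^k)+\frac{\delta_k}c\,\mathcal P_\Omega\Phi(X^\star-X^k)=\mathcal K(\lambda^{k+1}).$$

This proves the first identity of (b) by induction. The others follow from Lemma 4(b,c), (13) and (14), since each $J_a$ is orthogonal to $\Phi(X^\star)$. Under the assumptions of (c), Lemma 4(a) gives $\|\lambda^k\|\le2\|\lambda^\star\|\le R$ for all $k$. □

Some arithmetic assumption is unavoidable in Theorem 2, even for the first iteration.

**Proposition 9.** *Let $\mathcal A(x_1,x_2)=(x_1,x_2/\pi)$ on $\mathbb R^{1\times2}$, and let $R>\pi\tau$. No amplification, mask and constant $c>0$ satisfy Theorem 2(b).*

*Proof.* Suppose that $\Phi,\Omega,c$ do. Fix $i\in\{1,2\}$, and let $a=1$ or $a=1/\pi$ accordingly. For small $x>0$, take

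$$\lambda^\star=\frac{\tau+x}a\,e_i,\qquad\delta_1=\frac{\tau+x}{a^2x}.$$

Then $\|\lambda^\star\|\le R$, $\lambda^2=\lambda^\star$ and $X^2=X^\star=xe_i^\top$. With $Z=\Phi(e_i^\top)$, the identity $\hat X^2=\Phi(X^2)$ reads

$$\mathcal D_\tau\Big(\frac{\tau+x}{ca^2}\,\mathcal P_\Omega Z\Big)=xZ.$$

All nonzero singular values of $Z$ equal one. Hence $\mathcal P_\Omega Z=ca^2Z+J$, where the row and column spaces of $J$ are orthogonal to those of $Z$.

Write $Z=G_0H_0^\top$ with factors of full column rank. The function

$$(G,H)\longmapsto\|\mathcal P_\Omega(GH^\top)\|_F^2\,/\,\|GH^\top\|_F^2$$

takes the value $ca^2$ at $(G_0,H_0)$. Its gradient there is a multiple of $(JH_0,J^\top G_0)=0$.

This is a rational function with rational coefficients. By the Tarski–Seidenberg theorem, its critical values form a semialgebraic subset of $\mathbb R$ defined over $\mathbb Q$. By Sard's theorem, this set has measure zero. It therefore consists of finitely many algebraic numbers. So both $c$ and $c/\pi^2$ are algebraic, which is impossible. □

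## 5 Limits of Improvement

By Theorem 1, we may now choose the measurements freely, subject to $\|\mathcal A\|\le1$.

*Proof of Corollary 3.* A sampling operator has norm at most one. Part (a) therefore follows from Theorem 1(b) as $\varepsilon\to0$, using $\Psi(X^\star)=B_1$.

For (b), we use scalar examples of the Huber type familiar from gradient descent [5]. Let $\mathcal A(x)=ax$ with $0<a\le1$, and let $\lambda^\star=(1+\tau)/a$, so that $X^\star=1$. If $\tau\ge a^2S_T$, then $X^1=\dots=X^{T+1}=0$. Hence

$$\Delta_{T+1}=1,\qquad B_{T+1}=\tau+\tfrac12-a^2S_T,\qquad F_{T+1}=\tfrac12a^2,\qquad\Psi(X^\star)=\tau+\tfrac12.$$

The choices $(a^2,\tau)=(1/S_T,1)$, $(1,2S_T)$ and $(1,S_T)$ give the three bounds involving $S_T$.

If instead $\tau\to0$, then $\Delta_{T+1}/\|\lambda^\star\|^2\to P(a)^2$, where $P(a)=a\prod_{k\le T}(1-\delta_ka^2)$. This odd polynomial has degree $2T+1$. Bernstein's inequality gives $1=|P'(0)|\le(2T+1)\max_{[0,1]}|P|$, which proves the remaining bound.

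For (c), Theorem 1(a) reduces the task to finding an example with $\|\mathcal A\|\le1$. Fix an integer $L>169\Lambda^2$ and put $\tau=1$. We let $\sigma\to0$ and write $\gamma=\sigma^{3/2}$. Implied constants may depend on $L$. Define a map into diagonal matrices of order $L+2$ by

$$\mathcal A^*(\mu,\alpha,\beta)=\operatorname{diag}\big(y+w,\underbrace{y,\dots,y}_{L-1},\tfrac\alpha2,\tfrac\beta2\big),\qquad y=\frac\mu{2\sqrt L},\quad w=\sigma(\alpha-\beta).$$

Then $\|\mathcal A\|\le\frac12+\sqrt2\,\sigma\le1$. Choose $\lambda^\star$ with $y^\star=1+4\sigma/L$, $\alpha^\star=2+4\gamma$ and $\beta^\star=2+2\gamma$. This gives

$$X^\star=\operatorname{diag}\Big(\frac{4\sigma}L+2\sigma\gamma,\frac{4\sigma}L,\dots,\frac{4\sigma}L,2\gamma,\gamma\Big),\qquad\|X^\star\|_F=(4+o(1))\frac\sigma{\sqrt L}.$$

Let $x_j^k$ be the diagonal entries of $X^k$, and put $t_k=\sum_{j\le L}x_j^k$. The corresponding sum for $X^\star$ is $t^\star=4\sigma+2\sigma\gamma$. The recursion (3) becomes

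$$\begin{aligned}
y_{k+1}&=y_k+(t^\star-t_k)/(4L),\\
\alpha_{k+1}&=\alpha_k+\gamma-x_{L+1}^k/2+\sigma(x_1^\star-x_1^k),\\
\beta_{k+1}&=\beta_k+\gamma/2-x_{L+2}^k/2-\sigma(x_1^\star-x_1^k).
\end{aligned}$$

By (4), $F_k\le F_1=O(\sigma^2)$, so $t_k=O(\sigma)$. By Lemma 4(a), $\lambda^k=O(1)$, so $|x_1^k-x_2^k|\le|w_k|=O(\sigma)$. Since $x_2^k=\dots=x_L^k$, it follows that $x_1^k=O(\sigma)$ uniformly in $k$.

While $\alpha_k,\beta_k\in[0,2]$, the last two entries of $X^k$ vanish. The increments of $\alpha_k$ and $\beta_k$ are then $\gamma+O(\sigma^2)$ and $\gamma/2+O(\sigma^2)$. As $\sigma^2=o(\gamma)$, this persists up to $k_2=\lfloor1/\gamma\rfloor$. Uniformly in this range,

$$w_{k+1}-w_k=(\tfrac12+o(1))\sigma\gamma,\qquad0\le w_k\le\sigma.\tag{16}$$

While $0\le y_k<1$, we have $t_k\le\sigma$, so $y_k$ increases by at least $3\sigma/(4L)$. Thus $y_k\ge1$ after $O(1/\sigma)$ steps. When $y_k\ge1$, we have $t_k=L(y_k-1)+w_k$, and so

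$$y_{k+1}-1=\tfrac34(y_k-1)+\frac{t^\star-w_k}{4L}\ge0,\qquad t_{k+1}-t^\star=\tfrac34(t_k-t^\star)+O(\sigma\gamma).$$

At $k_1=\lfloor\sigma^{-5/4}\rfloor$, these relations and (16) give $t_{k_1}-t^\star=o(\sigma)$ and $w_{k_1}=o(\sigma)$. Hence $\|X^{k_1}-X^\star\|_F=o(\sigma)$, and the relative error tends to zero.

At $k_2$, we have $x_1^{k_2}-x_2^{k_2}=w_{k_2}=(\frac12+o(1))\sigma$, whereas $x_1^\star-x_2^\star=o(\sigma)$. For small $\sigma$, therefore,

$$\|X^{k_2}-X^\star\|_F\ge\frac\sigma3\ge\frac{\sqrt L}{13}\|X^\star\|_F>\Lambda\|X^\star\|_F.$$

Fix $\sigma$ small enough for both required inequalities. Theorem 1, with $T=k_2$ and $\varepsilon$ small, transfers them to a completion instance. □

## Appendix. Proof of Lemma 7

Partition $\mathbb Z_\ell$ into sets $Z_a$ of sizes $k_a$. Index the rows and columns by $\mathbb Z_\ell\times\mathbb Z_\ell^r$, so that $h=\ell^{r+1}$. Set

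$$G_a\big((x_0,x),(y_0,y)\big)=\mathbf 1\{x_0+y_0+\langle x,y\rangle\in Z_a\}.$$

The supports are disjoint. Varying $x_0$ or $y_0$ gives the stated row and column sums.

With $\omega=e^{2\pi i/\ell}$, expand $(\ell/k_a)\mathbf 1_{Z_a}(t)=\sum_{\xi\in\mathbb Z_\ell}\kappa_\xi\omega^{\xi t}$. Here $\kappa_0=1$ and $|\kappa_\xi|\le1$. The term $\xi=0$ contributes $ww^\top$ to $\bar G_a$.

Every other term is $\kappa_\xi$ times the Kronecker product of a rank-one matrix of norm one with $r$ copies of $C_\xi=\ell^{-1}(\omega^{\xi xy})_{x,y\in\mathbb Z_\ell}$. We have

$$(C_\xi C_\xi^*)_{xx'}=\ell^{-1}\mathbf 1\{\xi(x-x')=0\}.$$

For $\xi\ne0$, the solutions of $\xi t=0$ form a proper subgroup, so these row sums are at most $1/2$. Hence $\|C_\xi\|_{\rm op}\le2^{-1/2}$ and $\|\bar G_a-ww^\top\|_{\rm op}\le\ell\,2^{-r/2}$. It remains to take $r$ large. □
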